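# A Short Proof of the 4/3 Bound for the 2-Matching Problem and Its Linear Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd and Carr proved that in a complete graph whose edge costs satisfy the triangle inequality, an optimal 2-matching (2-factor) costs at most 4/3 times as much as an optimal fractional 2-matching. We give a short proof that uses only Edmonds' description of the 2-matching polytope. At each node, we decompose the fractional solution into pairs of edges and close every pair to a triangle. One third of the weighted sum of these triangles lies in the 2-matching polytope and has the required cost. Under the same assumption on the costs, the construction also gives the 10/9 bound of Schalekamp, Williamson and van Zuylen relative to the subtour relaxation.

## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge 3$ nodes, with edge costs $c\in\mathbb R^E$. The costs satisfy the *triangle inequality* if $c_{uw}\le c_{uv}+c_{vw}$ for all distinct nodes $u,v,w$. The traveling salesman problem (TSP) asks for a cheapest cycle through all the nodes. We study the relaxation in which several disjoint cycles are allowed. Its solutions, the subsets of $E$ with exactly two edges at every node, are called *2-matchings*.

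Write $x(F)=\sum_{e\in F}x_e$ for $F\subseteq E$, and write $\delta(W)$ for the set of edges with exactly one end in $W\subseteq V$. The 2-matchings correspond to the integer solutions of

$$x(\delta(v))=2\qquad\text{for all } v\in V, \tag{1}$$

$$0\le x_e\le 1\qquad\text{for all } e\in E. \tag{2}$$

An arbitrary solution of (1) and (2) is a *fractional 2-matching*. Let $\mathit{2M}$ and $\mathit{F2M}$ be the minimum costs of a 2-matching and of a fractional 2-matching, respectively. Let $\mathit{SUBT}$ be the minimum cost of a fractional 2-matching that also satisfies the *subtour elimination constraints*

$$x(\delta(W))\ge 2\qquad\text{for all } \emptyset\ne W\subsetneq V. \tag{3}$$

Our purpose is to give a simpler proof of the main theorem of Boyd and Carr [2]: if $c$ satisfies the triangle inequality, then

$$\mathit{2M}\le \tfrac43\,\mathit{F2M}. \tag{4}$$

Their motivation was the conjecture that, for such costs, an optimal TSP tour costs at most $\frac43\mathit{SUBT}$.

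The proof in [2] starts from the half-integral structure of the vertices of (1)–(2), due to Balinski [1]. Using gadgets, an induction on cut nodes and a case analysis of path lengths modulo 3, it produces multigraphs with even degrees, which are then shortcut to 2-matchings. The simplest earlier proof that we know is by Schalekamp, Williamson and van Zuylen [6, Theorems 3.2 and 3.3]. It keeps the half-integral structure, the multigraphs and the patterns modulo 3. It encodes the patterns by gadgets in a 2-edge-connected cubic graph, to which it applies a result of Naddef and Pulleyblank [5]. Both proofs rest on Edmonds' descriptions of matching polytopes [4].

Our proof keeps Edmonds' theorem and needs none of the other ingredients. It treats every fractional 2-matching in the same way, and it uses no auxiliary graph.

Two ideas come from this earlier work. The plan of exhibiting a cheap point that satisfies Edmonds' inequalities is common to [2] and [6]. Our particular point was suggested by [6, Section 4], where a conjecture of Boyd and Carr [3] is proved: under the triangle inequality, $\mathit{2M}\le\frac{10}{9}\mathit{SUBT}$. That proof sends a fraction of a solution of (1)–(3) through an optional second copy of each node, and the edges that close our triangles can be viewed as shortcuts of such second visits. What we add is the observation that, with fraction $1/3$, the shortcut point is a fractional partition of the nodes into triangles, and that this alone implies Edmonds' inequalities.

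Section 2 proves this implication. Section 3 deduces (4), gives an example with equality, and derives the 10/9 bound from the same construction.

We use the following notation. The incidence vector of $F\subseteq E$ is $\chi^F$. A *triangle* is a set $t$ of three nodes, and $E(t)$ is the set of the three edges joining them. A *fractional triangle partition* assigns a weight $\lambda_t\ge0$ to every triangle so that

$$\sum_{t\ni v}\lambda_t=1\qquad\text{for all } v\in V. \tag{5}$$

## 2 The 2-matching polytope

Let $Q_{2M}$ be the convex hull of the incidence vectors of the 2-matchings of $K_n$. Every $y\in Q_{2M}$ satisfies $\mathit{2M}\le cy$. The following classical theorem is the only result that we quote without proof.

**Theorem 1 (Edmonds [4]; see also [7, Section 30.7]).** *A vector $y\in\mathbb R^E$ lies in $Q_{2M}$ if and only if it satisfies (1), (2) and*

$$y(T)-y(\delta(W)\setminus T)\le |T|-1\qquad\text{for all } W\subseteq V \text{ and } T\subseteq\delta(W) \text{ with } |T| \text{ odd}. \tag{6}$$

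We use it to obtain a sufficient condition for membership in $Q_{2M}$.

**Proposition 2.** *If $\lambda$ is a fractional triangle partition, then $y=\sum_t\lambda_t\chi^{E(t)}$ lies in $Q_{2M}$.*

**Proof.** The triangles containing a node $v$ have total weight 1, and each has two edges at $v$. This gives (1) and (2).

Fix $W$ and $T$ as in (6), and call a triangle *bad* if two of its edges are in $T$. Every triangle has either zero or two edges in $\delta(W)$. Hence a triangle $t$ contributes $2\lambda_t$ to the left side of (6) if it is bad, and at most $0$ otherwise.

Starting from $T$, repeatedly delete two edges that share a node and mark that node, until the remaining edges are pairwise disjoint. Since $|T|$ is odd, at most $(|T|-1)/2$ nodes are marked. The two $T$-edges of a bad triangle share a node, so at least one of them was deleted. Thus every bad triangle contains a marked node. By (5), the bad triangles have total weight at most $(|T|-1)/2$. This proves (6), and Theorem 1 applies. ∎

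## 3 Main Result

**Theorem 3 (Boyd and Carr [2]).** *If $c$ satisfies the triangle inequality, then $\mathit{2M}\le\frac43\mathit{F2M}$.*

**Proof.** Let $x$ be any fractional 2-matching. For each node $v$, the restriction of $x$ to $\delta(v)$ lies in the polytope $\{p\in[0,1]^{\delta(v)}:\sum_e p_e=2\}$. The vertices of this polytope are integral, because a nonintegral point has at least two fractional coordinates, and a small amount can be moved between them in either direction. So the restriction is a convex combination of incidence vectors of pairs of distinct edges $\{vu,vw\}$. Its coefficients $\mu^v_{uw}\ge0$, indexed by the two-element sets $\{u,w\}\subseteq V\setminus\{v\}$, satisfy

$$\sum_{\{u,w\}}\mu^v_{uw}=1\qquad\text{and}\qquad\sum_{w\ne u,v}\mu^v_{uw}=x_{vu}\quad\text{for all } u\ne v. \tag{7}$$

Close each pair to a triangle, and give it one third of its coefficient. That is, put

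$$\lambda_{\{u,v,w\}}=\tfrac13\left(\mu^u_{vw}+\mu^v_{uw}+\mu^w_{uv}\right).$$

By (7) and (1), every node $u$ satisfies

$$\sum_{t\ni u}\lambda_t=\frac13\Big(\sum_{\{v,w\}}\mu^u_{vw}+\sum_{v\ne u}\,\sum_{w\ne u,v}\mu^v_{uw}\Big)=\frac13\Big(1+\sum_{v\ne u}x_{vu}\Big)=1.$$

Hence $y=\sum_t\lambda_t\chi^{E(t)}$ lies in $Q_{2M}$ by Proposition 2. The triangle inequality and (7) now give

$$
\begin{aligned}
\mathit{2M}\le cy&=\frac13\sum_v\sum_{\{u,w\}}\mu^v_{uw}\,(c_{vu}+c_{vw}+c_{uw})\\
&\le\frac23\sum_v\sum_{\{u,w\}}\mu^v_{uw}\,(c_{vu}+c_{vw})
=\frac23\sum_v\sum_{u\ne v}c_{vu}x_{vu}=\frac43\,cx.
\end{aligned}
\tag{8}
$$

Taking $x$ optimal proves the theorem. ∎

Boyd and Carr showed with an example on ten nodes that the constant $4/3$ cannot be lowered. For completeness, here is one on eight nodes. On the real line, place a set $A$ of three nodes at $0$, a node $u$ at $1$, a node $v$ at $2$, and a set $B$ of three nodes at $3$. Let the costs be the distances.

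Give value $5/6$ to the edges inside $A$ and inside $B$, value $1/3$ to the edges from $u$ to $A$ and from $v$ to $B$, value $1$ to $uv$, and value $0$ to all other edges. This is a fractional 2-matching of cost 3. In a 2-matching, a cycle through both $u$ and $v$ has a third node and so costs at least 4. If $u$ and $v$ lie on different cycles, each of the two costs at least 2. Therefore $4\le\mathit{2M}\le\frac43\mathit{F2M}\le4$, and equality holds throughout.

We finish with a by-product of the construction, which is not needed for Theorem 3.

**Corollary 4 (Schalekamp, Williamson and van Zuylen [6]).** *If $c$ satisfies the triangle inequality, then $\mathit{2M}\le\frac{10}{9}\mathit{SUBT}$.*

**Proof.** Let $x$ minimize $cx$ subject to (1)–(3), construct $y$ from $x$ as in the proof of Theorem 3, and put $z=\frac23x+\frac13y$. Then $z$ satisfies (1) and (2), and (8) gives $cz\le(\frac23+\frac49)\,cx=\frac{10}9\mathit{SUBT}$. By Theorem 1, it remains to check (6) for $z$. Suppose that (6) fails, and choose a violated pair $(W,T)$ with $|T|$ minimum.

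A standard reduction shows that the edges of $T$ are pairwise disjoint. No node meets three edges of $T$, since (1) and (2) would then give $z(T)\le 2+(|T|-3)=|T|-1$. Suppose that a node $v$ meets exactly two edges $e,f$ of $T$. Move $v$ to the other side of the cut to obtain $W'$, and let $T'=T\setminus\{e,f\}$, an odd subset of $\delta(W')$. Every edge of $\delta(W')\setminus T'$ lies in $\delta(W)\setminus T$ or in $\delta(v)\setminus\{e,f\}$. Hence

$$z(T')-z(\delta(W')\setminus T')\ \ge\ z(T)-z(\delta(W)\setminus T)-z(\delta(v))\ >\ |T|-3\ =\ |T'|-1,$$

contrary to the choice of $T$.

Since the edges of $T$ are pairwise disjoint, no triangle is bad in the sense of the proof of Proposition 2. Thus $y(T)-y(\delta(W)\setminus T)\le0$, and so

$$z(T)-z(\delta(W)\setminus T)\le\tfrac23\big(x(T)-x(\delta(W)\setminus T)\big).$$

If $|T|\ge3$, the right side is at most $\frac23|T|\le|T|-1$. If $T=\{e\}$, it equals $\frac23\big(2x_e-x(\delta(W))\big)$, which is at most $0$ by (2) and (3). In both cases the constraint for $(W,T)$ holds, a contradiction. ∎
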